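\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{observation}{Observation}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\ATT}{\mathrm{ATT}}
\newcommand{\DID}{\mathrm{DiD}}

\begin{document}

\title{Hidden Learning and the Limits of\\ Difference-in-Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parallel trends typically fails when individuals learn about their untreated outcomes before choosing a treatment. Marx, Tamer and Tang (2024) propose bounds on the effect on the treated for this case. We determine how narrow such bounds can be made in the worst case. Our version of their model has $T$ periods before and $R$ periods after a single adoption date. Untreated outcomes are binary and independent given additive unit and time effects, Bayesian decision-makers learn only about the untreated arm, and the treated share is fixed. The largest identified set has width of exact order $1/\sqrt{T\min\{T,R\}}$. For the lower bound, we construct a learning economy whose data have exactly the same distribution as those of an economy with no learning and parallel trends. The upper bound uses later outcomes of the control group together with the optimality of choices. Without either one, the order is $1/\sqrt T$. We also derive the minimax rate of estimation from $N$ units.
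\end{abstract}

\newpage
\section{Introduction}

A worker who is offered job training has usually watched her own employment record for some time. If she uses that record to judge her prospects, then participants will include unlucky workers as well as less able ones. Difference-in-differences (DiD) removes differences in ability, but it credits the program with the end of the bad luck. \citet{MTT}, henceforth MTT, make this point in a model with binary outcomes and one pre-treatment period. Parallel trends holds when past outcomes teach decision-makers nothing (their Example 2). It fails when they learn about the control arm, unless the learning is perfect or never affects a choice (their Example 4). MTT use the second model to motivate bounds on the average effect on the treated, or ATT (their Proposition 4). The width of those bounds is the pre-treatment gap between the two groups, which need not be small.

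In this paper, we ask how far these results can be improved with a longer panel. Can the data tell the two examples apart? If they cannot, how much bias can learning hide, and how narrow can valid bounds be?

We consider $T$ periods before and $R$ periods after a single adoption date. Untreated outcomes are binary and independent given a unit effect, and unknown time effects shift their means additively. Decision-makers may hold any private information about their unit effect, and their costs may depend on that information in any way. They update by Bayes' rule and learn only about the untreated arm. For a fixed treated share, we show that the largest possible width of the identified set for the ATT is of order
\[
\frac{1}{\sqrt{T\,\min\{T,R\}}}.
\]

The lower bound comes from an example. For every $T$ and $R$ we construct two economies whose ATTs differ by this order and whose observed variables have the same joint distribution. The first has no learning and satisfies parallel trends in all periods. The second has learning. No test distinguishes them, at any sample size.

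The upper bound shows that the example cannot be improved beyond a constant factor. It also shows that the control group's \emph{later} outcomes are informative about the effect in the \emph{first} treated period, even though each later period brings its own unknown time effect. Any method that ignores those outcomes has worst-case error of order at least $T^{-1/2}$. With $R\geq T$ the identified set has width of order $T^{-1}$. This gain depends on the choice model: if selection on past outcomes is unrestricted, the order is $T^{-1/2}$ for every $R$.

Finally, we find the minimax rate of estimation in the same model, jointly in $T$, $R$ and the number of units $N$. Sampling error limits the gain over DiD to a factor of order $\sqrt{\log N}$ at most.

Apart from MTT, the closest work is by \citet{GSW,GSWpre}. They characterize parallel trends for classes of selection mechanisms, and show that pre-trend tests can be uninformative even without structural breaks. Our example matches the entire distribution of the data, has both economies generated by optimal choice, and attains the largest order of bias that can be hidden. Since its pre-trends are exactly parallel, bounds that are proportional to pre-treatment violations \citep{RR} collapse to the DiD estimand there. \citet{MTTdyn} quantify violations of parallel trends in a Gaussian learning model.

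Several papers give positive results under selection on both unit effects and past outcomes. \citet{AH} analyze synthetic control, and \citet{Zhang} matches on long histories. Both assume overlap and let the number of pre-treatment periods grow. \citet{Ishimaru} uses pre- and post-treatment outcomes as repeated measurements of the unit effect, as we do. He obtains point identification under overlap and completeness conditions, when a block of pre-treatment outcomes is independent of treatment given the unit effect. A Bayesian learner uses her whole record, so we have no such block.

Our results also relate to partial identification in discrete panels. \citet{HT} and \citet{BDG} compute identified sets by linear programming, the latter with unrestricted feedback from outcomes to a covariate. \citet{CFHN} bound the rate at which identified sets shrink with the length of the panel under time homogeneity. We are not aware of earlier matching upper and lower bounds for the learning model.

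We borrow two general ideas. The limiting case in Section \ref{sec:example} is a form of identification at infinity \citep{Chamberlain,DM}. The pairing of polynomial approximation with moment matching comes from the estimation of nonsmooth functionals \citep{LNS,CL}, and \citet{DDL} use polynomial approximation in panel logit models. The rates $1/T$ and $1/\sqrt{T\log N}$ also arise in estimating a distribution of Bernoulli parameters without selection \citep{TKV,VKVK}. The additional difficulty here is that the moments must be matched after every pre-treatment history at once, by a selection rule that a Bayesian would choose.

Section \ref{sec:model} presents the model, and Section \ref{sec:example} solves the case of infinitely many post-treatment periods. Section \ref{sec:id} gives the identification results. Section \ref{sec:est} turns to estimation, and Section \ref{sec:conclusion} concludes. All proofs are in Appendix \ref{apx:proofs}.

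\section{Model}
\label{sec:model}

Periods are indexed by $t=1,\dots,T+R$, where $T,R\geq1$. Nobody is treated through period $T$. Each individual then makes a single choice $D\in\{0,1\}$, which applies to all remaining periods. The researcher observes $D$, together with $Y_t=Y_t(0)$ for $t\leq T$ and $Y_t=Y_t(D)$ for $t>T$. All potential outcomes are binary. Write
\[
Y^T=(Y_1,\dots,Y_T),\qquad S=\sum_{t\leq T}Y_t,\qquad \bar Y=S/T.
\]
As in MTT, $U_0$ denotes the decision-maker's initial information, which the researcher does not observe.

\begin{assumption}[Control Arm]
\label{assn:arm}
There are a random variable $\theta$ and constants $\delta_t$ such that, given $(\theta,U_0)$, the outcomes $Y_t(0)$ are independent over $t$ with means $\theta+\delta_t$.
\end{assumption}

We normalize $\sum_{t\leq T}\delta_t=0$, so that $\theta\in[0,1]$. The joint distribution of $(\theta,U_0)$ is otherwise unrestricted. Decision-makers know this distribution and the time effects.

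\begin{assumption}[Learning and Choice]
\label{assn:choice}
There is no learning across arms: $E[Y_t(1)\mid U_0,Y^T]=E[Y_t(1)\mid U_0]$ for $t>T$. For a discount factor $\beta\in(0,1)$ and a net cost $K\in\mathbb R$, both functions of $U_0$,
\[
D=\mathbf 1\Big\{E\Big[\sum_{t>T}\beta^{t-T-1}\big(Y_t(1)-Y_t(0)\big)\,\Big|\,U_0,Y^T\Big]\geq K\Big\}.
\]
\end{assumption}

Under these assumptions the choice rule is
\begin{equation}
\label{eq:rule}
D=\mathbf 1\{E[\theta\mid U_0,Y^T]\leq\kappa(U_0)\}
\end{equation}
for some cutoff function $\kappa$, and every cutoff function arises from some cost.

Fix $p\in(0,1)$. An \emph{economy} is a data-generating process that satisfies both assumptions and has $P(D=1)=p$. When $T=R=1$, every economy is an instance of MTT's Example 4. An economy has \emph{no learning} if $\theta$ is a function of $U_0$. Then $D$ is a function of $U_0$, and parallel trends holds between every pair of periods, as in their Example 2.

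The target parameter is
\[
\ATT=E[Y_{T+1}(1)-Y_{T+1}(0)\mid D=1].
\]
Two economies are \emph{observationally equivalent} if they give the same distribution of $(D,Y_1,\dots,Y_{T+R})$. The worst-case width of the identified set is
\[
W(T,R)=\sup|\ATT-\ATT'|,
\]
where the supremum is over observationally equivalent pairs. Throughout, $c$ and $C$ denote positive constants that depend only on $p$ and may change from one statement to the next.

\section{Setup and a Limiting Example}
\label{sec:example}

Optimal choice enters our upper bounds through one implication: a better record never pushes a decision-maker into treatment.

\begin{observation}
\label{obs:mono}
In every economy, $1-D=g(U_0,Y^T)$ almost surely, for a $\{0,1\}$-valued function $g$ that is nondecreasing in each past outcome. Moreover, let $L\geq0$ be a function of $(\theta,Y^T)$ that is nondecreasing in $Y^T$ and has $E[L\mid\theta,U_0]=1$. Then
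\begin{equation}
\label{eq:key}
1-p\ \leq\ E[(1-D)L]\ \leq\ 1.
\end{equation}
\end{observation}

Reweighting by $L$ gives everyone better luck while holding decision rules fixed. Inequality \eqref{eq:key} says that the untreated share would then be at least its actual value and at most one.

Next, the identification problem reduces to one number, the time effect $\tau\equiv\delta_{T+1}\in[-1,1]$. Define
\[
\Gamma=E[Y_{T+1}-\bar Y],\qquad \tau_0=E[Y_{T+1}-\bar Y\mid D=0],\qquad B_0=\tfrac12\sqrt{p/(1-p)},
\]
and let $\DID=E[Y_{T+1}-\bar Y\mid D=1]-\tau_0$.

\begin{observation}
\label{obs:reduce}
In every economy, $\delta_t=E[Y_t-\bar Y]$ for $t\leq T$, and $\eta_t\equiv\delta_t-\tau=E[Y_t-Y_{T+1}\mid D=0]$ for $t>T$. Moreover,
\[
\ATT=\frac{\Gamma-\tau}{p},\qquad \DID=\frac{\Gamma-\tau_0}{p},\qquad 0\leq\tau-\tau_0\leq\frac{B_0}{\sqrt T}.
\]
\end{observation}

Thus DiD is an upper bound on the ATT, as in MTT, and its bias is at most of order $T^{-1/2}$. Because the $\eta_t$ are identified, the identified sets for effects in later periods have the same width as the one for the ATT.

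The control group's later outcomes reveal moments of $\theta+\tau$. For every history $y$ and every $j\leq R$, conditional independence gives
\begin{equation}
\label{eq:moments}
E\Big[(1-D)\mathbf 1\{Y^T=y\}\prod_{i=1}^j(Y_{T+i}-\eta_{T+i})\Big]
=E\big[(1-D)\mathbf 1\{Y^T=y\}(\theta+\tau)^j\big].
\end{equation}
We first consider the case in which all of these moments are available.

\begin{example}[Infinitely Many Post-Treatment Periods]
\label{ex:infinite}
Let $R=\infty$. Then
\[
W(T,\infty)\leq\frac{1-(1-p)^{1/T}}{p}\quad\text{for every }T,\qquad
\lim_{T\to\infty}T\,W(T,\infty)=\frac1p\log\frac1{1-p}.
\]
\end{example}

The upper bound looks at controls with a perfect record and weights each by the inverse probability of that record. The total weight must lie between $1-p$ and one. An error of $\Delta$ in $\tau$ changes the weights by a factor that is exponential in $T\Delta$, so $\Delta$ is at most of order $1/T$.

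For the lower bound, let $b_k(\mu)=\binom Tk\mu^k(1-\mu)^{T-k}$. Compare an individual with $\theta=\mu$ in an economy with no time effects to an individual with $\theta=\mu-\Delta$ in an economy where untreated means rise by $\Delta$ after period $T$. Their later untreated outcomes have the same distribution. Suppose the second individual stays untreated after $k$ successes with probability proportional to
\begin{equation}
\label{eq:lr}
b_k(\mu)/b_k(\mu-\Delta).
\end{equation}
Conditional on staying, her earlier outcomes then also look like those of type $\mu$. The ratio \eqref{eq:lr} increases in $k$, so this behavior can be generated by Bayesian learners with different cutoffs. The ratio stays bounded when $\Delta$ is of order $1/T$.

\section{Identification under Learning on the Control Arm}
\label{sec:id}

\subsection{Bounds from Later Control Outcomes}

With finite $R$, only polynomials in $\theta+\tau$ are available. We therefore apply \eqref{eq:key} to a milder change of luck, one whose likelihood ratio is close to a polynomial. Fix the constants
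\begin{equation}
\label{eq:constants}
\varepsilon=\frac{1-p}{32},\qquad B=2B_0+2,\qquad \gamma=\frac{\varepsilon}{8}e^{-1-2B}.
\end{equation}
For an integer $1\leq n\leq T$, set $\sigma=\sqrt{Tn}$, $a=\gamma\sqrt{n/T}$, and
\begin{equation}
\label{eq:L}
L(u)=\prod_{t\leq T}\frac{1+aY_t}{1+a(u+\delta_t)}.
\end{equation}
Then $L(\theta)$ satisfies the conditions of Observation \ref{obs:mono}. For a candidate value $x$ of $\tau$, define the identified quantity
\[
M(x)=E\bigg[(1-D)\sum_{j=0}^{n-1}\frac{L^{(j)}(\bar Y)}{j!}\prod_{i=1}^j\big(Y_{T+i}-\eta_{T+i}-x-\bar Y\big)\bigg].
\]
The sum is an unbiased estimate of the Taylor polynomial of $L$ around $\bar Y$, evaluated at $\theta+\tau-x$.

\begin{proposition}
\label{prop:upper}
Let $n=\min\{T,R\}$, and let $\mathcal T$ be the set of $x\in[-1,1]$ such that
\[
0\leq x-\tau_0\leq B_0/\sqrt T\qquad\text{and}\qquad 1-p-\varepsilon\leq M(x)\leq1+\varepsilon.
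\]
In every economy, the set $\{(\Gamma-x)/p:x\in\mathcal T\}$ contains the ATT and has diameter at most $C/\sqrt{T\min\{T,R\}}$.
\end{proposition}

No overlap condition is needed. Some values of $\theta$ may be treated with probability one.

\subsection{Learning that Mimics Parallel Trends}

The next result shows that no valid bounds have a smaller worst-case order. This remains true if attention is restricted to data that are fully consistent with no learning.

\begin{proposition}
\label{prop:lower}
For every $T$ and $R$ there are two observationally equivalent economies with the same distribution of $\theta$ such that:
\begin{enumerate}
\item the first has no learning, so parallel trends holds and $\DID=\ATT$;
\item in the second, $\DID-\ATT\geq c/\sqrt{T\min\{T,R\}}$.
\end{enumerate}
In both economies, every decision-maker strictly prefers her choice.
\end{proposition}

When $\Delta$ is much larger than $1/T$, the ratio \eqref{eq:lr} is too large after very lucky records to serve as a choice probability. We cap it, and replace the missing individuals by a signed combination of somewhat higher types with the same first $R$ moments. The signed weights can be exponentially large in $R$, and they could make the probability of staying fall with $k$, which Observation \ref{obs:mono} forbids. However, a very lucky record is exponentially more likely for the higher types, so their choice probabilities need to change very little. The proof shows that this second effect dominates when $\Delta$ is a small multiple of $1/\sqrt{TR}$ and $R\leq T$.

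\begin{corollary}
\label{cor:main}
For all $T,R\geq1$,
\[
\frac{c}{\sqrt{T\min\{T,R\}}}\ \leq\ W(T,R)\ \leq\ \frac{C}{\sqrt{T\min\{T,R\}}}.
\]
Moreover, whatever $R$ is, any estimand that depends only on the distribution of $(D,Y_1,\dots,Y_{T+1})$ differs from the ATT by at least $c/\sqrt T$ in some economy.
\end{corollary}

The second statement covers DiD with any weights on the pre-treatment periods, matching on past outcomes, and synthetic control fitted to past outcomes. By Observation \ref{obs:reduce}, DiD with equal weights already attains the best worst-case order in this class.

\subsection{Selection without the Choice Model}

Later outcomes do not improve the worst-case order if the direction of selection is unknown.

\begin{proposition}
\label{prop:arbitrary}
Replace Assumption \ref{assn:choice} by the requirement that $D$ be some function of $(U_0,Y^T)$. Then for every $R\leq\infty$, the worst-case width of the identified set lies between $1/(4\sqrt T)$ and $1/\sqrt{p(1-p)T}$.
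\end{proposition}

Assumption \ref{assn:choice} therefore narrows the worst case by a factor of order $\sqrt{\min\{T,R\}}$.

\section{Estimation with Finitely Many Units}
\label{sec:est}

Proposition \ref{prop:upper} uses high moments, which are hard to estimate. Suppose that we observe $N\geq2$ independent individuals. Let $r(N,T,R)$ be the infimum of all $r$ for which some estimator satisfies $P(|\widehat{\ATT}-\ATT|\leq r)\geq3/4$ in every economy. The estimator may depend on the fixed share $p$.

\begin{proposition}
\label{prop:minimax}
For finite $T$ and $R$, let
\[
m=\min\Big\{T,\ R,\ 1+\frac{\log N}{\log(2+T/R)}\Big\}.
\]
Then
\[
c\Big(\frac1{\sqrt N}+\frac1{\sqrt{Tm}}\Big)\ \leq\ r(N,T,R)\ \leq\ C\Big(\frac1{\sqrt N}+\frac1{\sqrt{Tm}}\Big).
\]
\end{proposition}

Up to a constant, $m$ is the number of moments that the sample can use. If $R\geq T$ and $\log N\leq T$, the error due to learning is of order $1/\sqrt{T\log N}$. If $R\leq\sqrt T$ and $N$ is at most a fixed power of $T$, then $m$ is bounded, and no estimator improves on the order attained by DiD.

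\subsection{Discussion: Scope of the Results}

The proofs of the upper bounds in Propositions \ref{prop:upper} and \ref{prop:minimax} use binary outcomes only to derive monotone selection from optimal choice. They apply to outcomes in $[0,1]$ under Assumption \ref{assn:arm} if that monotonicity is assumed directly. The lower bounds carry over to any model that contains ours, such as one that permits serial dependence or several adoption dates. We do not claim the upper bounds for such models.

All of our rates concern the worst case, and the least favorable economies vary with the dimensions of the panel. A particular distribution of the data may have a smaller identified set. Except in Example \ref{ex:infinite}, we have not tried to find the best constants. In particular, $\gamma$ in \eqref{eq:constants} is chosen to keep the proofs short and is too small for applications.

\section{Conclusion}
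\label{sec:conclusion}

In the binary learning model with a single adoption date, a panel of any finite length can look exactly as it would under parallel trends while DiD is biased. The largest bias that can be hidden in this way is of order $1/\sqrt{T\min\{T,R\}}$, and bounds of that width are always available. They rest on the fact that good news about the untreated arm never induces treatment, and on following the control group after enrollment has closed. Whether the same gain is available when controls can keep opting in, as in MTT's optimal stopping model, remains open.

\newpage
\appendix
\section{Proofs}
\label{apx:proofs}

We use four standard inequalities.
\begin{itemize}
\item Bounded nondecreasing functions of independent real random variables have nonnegative covariance \citep{Harris}.
\item If $V$ is the average of $k$ independent variables in $[0,1]$, then $Ee^{z(V-EV)}\leq e^{z^2/(8k)}$ for real $z$ \citep{Hoeffding}.
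\item The total variation distance between $k$ independent Bernoulli($\mu$) draws and $k$ independent Bernoulli($\mu'$) draws is at most $|\mu-\mu'|\sqrt{k/(2\mu(1-\mu))}$. This is Pinsker's inequality with the divergence bounded by $\chi^2$.
\item For $v\in\mathbb R^R$, let $\bar e_j(v)$ be the average of $\prod_{t\in I}v_t$ over index sets $I$ of size $j$. Then $|\bar e_j(v)|\leq(R^{-1}\sum_t|v_t|)^j$ (Maclaurin's inequality).
\end{itemize}

\subsection{Preliminaries}

\begin{proof}[Proof of Observation \ref{obs:mono}]
Let $\mathcal L_y(\theta)=\prod_{t\leq T}(\theta+\delta_t)^{y_t}(1-\theta-\delta_t)^{1-y_t}$. For $y\leq y'$ coordinatewise, a comparison factor by factor gives
\[
(\theta'-\theta)\big[\mathcal L_{y'}(\theta')\mathcal L_y(\theta)-\mathcal L_{y'}(\theta)\mathcal L_y(\theta')\big]\geq0.
\]
Integrate over two independent draws from the law of $\theta$ given $U_0=u$. This shows that $E[\theta\mid u,y]\leq E[\theta\mid u,y']$ whenever both histories have positive probability given $u$. Set $g(u,y')=1$ if some history $y\leq y'$ of positive probability leads to $D=0$, and set $g(u,y')=0$ otherwise. By \eqref{eq:rule}, $g$ has the stated properties.

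Harris's inequality, applied given $(\theta,U_0)$, yields $E[(1-D)L\mid\theta,U_0]\geq E[1-D\mid\theta,U_0]$. This is the lower bound in \eqref{eq:key}. The upper bound follows from $(1-D)L\leq L$.
\end{proof}

\begin{proof}[Proof of Observation \ref{obs:reduce}]
For $t>T$ we have $E[Y_t(0)\mid\theta,U_0,Y^T]=\theta+\delta_t$, and $D$ is a function of $(U_0,Y^T)$. Together with $E[\bar Y\mid\theta,U_0]=\theta$, this gives the formulas for $\delta_t$ and $\eta_t$, and $\Gamma=\tau+p\,\ATT$. By definition, $\Gamma=\tau_0+p\,\DID$. Finally,
\[
(1-p)(\tau-\tau_0)=E[(1-D)(\bar Y-\theta)]=\operatorname{Cov}(1-D,\bar Y-\theta).
\]
This is nonnegative by Harris's inequality given $(\theta,U_0)$. By Cauchy--Schwarz, its absolute value is at most $\sqrt{p(1-p)/(4T)}$. Only the sign uses Assumption \ref{assn:choice}.
\end{proof}

The next lemma turns a family of weights into a pair of economies. Let $P_\mu$ be the law of $R$ independent Bernoulli($\mu$) draws.

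\begin{lemma}
\label{lem:pair}
Let $\Delta>0$, and let $h$ and $w_0\leq\dots\leq w_T$ be bounded nonnegative measurable functions with $Z=\int h>0$. Suppose that $h(\theta)$ and $w_T(\theta+\Delta)$ vanish for $\theta\notin(0,1-\Delta]$, and that:
\begin{enumerate}
\item[(i)] $\int\max\{h(\theta),w_T(\theta+\Delta)\}\,d\theta\leq Z/(1-p)$;
\item[(ii)] each signed measure $\nu_k(d\mu)=[b_k(\mu-\Delta)w_k(\mu)-b_k(\mu)h(\mu)]\,d\mu$ integrates the functions $1$ and $\mu$ to zero.
\end{enumerate}
Then there are two economies with strict preferences, the same law of $\theta$, and the same law of $(D,Y_1,\dots,Y_{T+1})$. The first has no learning, and its ATT exceeds that of the second by $\Delta/p$. The total variation distance between their laws of $(D,Y_1,\dots,Y_{T+R})$ is at most
\begin{equation}
\label{eq:tv}
\frac1Z\sum_{k=0}^T\sup_{\mathcal A}\Big|\int P_\mu(\mathcal A)\,\nu_k(d\mu)\Big|.
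\end{equation}
\end{lemma}

\begin{proof}
Let $f$ be the multiple of the integrand in (i) that has integral $Z/(1-p)$. The multiplier is at least one. In both economies, $\theta$ has density proportional to $f$, $\delta_t=0$ for $t\leq T$, and treated outcomes are fair coin flips independent of everything else.

In the first economy, $\delta_t=0$ for $t>T$. Let $U_0=(\theta,V)$, where $V$ is binary and $P(V=0\mid\theta)=h(\theta)/f(\theta)$. Take $\kappa=-1$ if $V=0$ and $\kappa=2$ otherwise. Then $D=V$ and $P(D=0)=1-p$.

In the second economy, $\delta_t=\Delta$ for $t>T$. Let $U_0=J\in\{0,\dots,T+1\}$, where
\[
P(J\leq k\mid\theta)=w_k(\theta+\Delta)/f(\theta),\qquad k=0,\dots,T.
\]
Given any value $j$ of positive probability, $\theta$ has a density on $(0,1)$. Hence $E[\theta\mid J=j,Y^T]$ is a strictly increasing function of $S$. For $1\leq j\leq T$, put $\kappa(j)$ strictly between its values at $S=j-1$ and $S=j$. Put $\kappa(0)=-1$ and $\kappa(T+1)=2$. Then $D=0$ exactly when $S\geq J$.

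Let $y$ be a history with $k$ successes. The probability that $D=0$, $Y^T=y$, and the later outcomes lie in $\mathcal A$ equals $(1-p)/\big(Z\binom Tk\big)$ times
\[
\int P_\mu(\mathcal A)b_k(\mu)h(\mu)\,d\mu\qquad\text{or}\qquad\int P_\mu(\mathcal A)b_k(\mu-\Delta)w_k(\mu)\,d\mu
\]
in the first and second economy, respectively. By (ii), these agree when $\mathcal A$ concerns only $Y_{T+1}$. In particular, the second economy has treated share $p$. The law of $Y^T$ is the same in both economies, so the laws of the data also agree on $\{D=1\}$. Summing over $y$ gives \eqref{eq:tv}. Since $\Gamma$ is the same in both, Observation \ref{obs:reduce} gives the difference in ATTs.
\end{proof}

\begin{proof}[Proof of the claims in Example \ref{ex:infinite}]
Take observationally equivalent economies with time effects $\tau$ and $\tau+\Delta$, where $\Delta>0$. Write $E$ and $E'$ for their expectations. They share the $\delta_t$ for $t\leq T$ and the $\eta_t$. Moments determine a measure with bounded support. So by \eqref{eq:moments}, on $\{D=0\}$ the law of $(Y^T,\theta)$ in the first economy equals the law of $(Y^T,\theta+\Delta)$ in the second. On that event and for all $t\leq T$, it follows that $\theta+\delta_t\geq\Delta$ in the first economy and $\theta+\Delta+\delta_t\leq1$ in the second.

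Let $\Pi(\theta)=\prod_{t\leq T}(\theta+\delta_t)$. By the monotonicity of $g$,
\begin{align*}
1-p&\leq P\big(g(U_0,(1,\dots,1))=1,\ \Pi(\theta)>0\big)\\
&=E\bigg[\frac{(1-D)\mathbf 1\{S=T\}}{\Pi(\theta)}\bigg]
=E'\bigg[\frac{(1-D)\mathbf 1\{S=T\}}{\Pi(\theta+\Delta)}\bigg]\\
&\leq E'\bigg[\mathbf 1\Big\{\max_{t\leq T}(\theta+\Delta+\delta_t)\leq1\Big\}\frac{\Pi(\theta)}{\Pi(\theta+\Delta)}\bigg]\leq(1-\Delta)^T,
\end{align*}
where $0/0=0$. The ATTs differ by $\Delta/p$, which proves the upper bound.

For the lower bound, fix $0<v<\log(1/(1-p))$. Let $\Delta=v/T$ and $\zeta=T^{-1/2}$. Let $h$ be the indicator of $[1-2\zeta,1-\zeta]$, and let $w_k(\mu)=h(\mu)b_k(\mu)/b_k(\mu-\Delta)$. Then $w_k$ is nondecreasing in $k$ and $\nu_k=0$. The integral in Lemma \ref{lem:pair}(i) is at most
\[
(\zeta+\Delta)\Big(1-\frac{\Delta}{1-2\zeta}\Big)^{-T}=Z\,(e^v+o(1)).
\]
The lemma therefore applies for large $T$, and gives $W(T,\infty)\geq v/(pT)$.
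\end{proof}

\subsection{The Upper Bound}

\begin{lemma}
\label{lem:approx}
Let $1\leq n\leq T$. Define $L$ by \eqref{eq:L}, with the $\delta_t$ replaced by any numbers $\tilde\delta_t\in[-1,1]$ that sum to zero. Let $Q$ be the Taylor polynomial of $L$ of degree $n-1$ around $\bar Y$.
\begin{enumerate}
\item[(a)] For $|u|\leq3$ and $0\leq i\leq n$,
\[
(\log L)'(u)\leq-\gamma\sigma/2,\qquad|L^{(i)}(u)|\leq(4\gamma\sigma)^iL(u),\qquad L(u)\leq e^{\gamma\sigma|u-\bar Y|+n/4}.
\]
\item[(b)] In every economy, for $|v|\leq\min\{2,B/\sqrt T\}$ and $0\leq i<n$,
\[
E\big|L^{(i)}(\theta+v)-Q^{(i)}(\theta+v)\big|\leq\varepsilon\sigma^i.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $a\leq\gamma\leq1/8$ and $Ta=\gamma\sigma$. Each denominator in \eqref{eq:L} lies in $[1/2,3/2]$, which gives the first bound. Differentiating $i$ times gives $|L^{(i)}|\leq T(T+1)\cdots(T+i-1)(2a)^iL\leq(4Ta)^iL$. Finally, $z-z^2\leq\log(1+z)\leq z$ for $z\geq-1/2$. Hence $\log L(u)\leq Ta(\bar Y-u)+16Ta^2$, and $16Ta^2=16\gamma^2n\leq n/4$.

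(b) Let $z=|\theta+v-\bar Y|$. By Taylor's theorem and (a), the absolute difference is at most
\[
(4\gamma\sigma)^ne^{\gamma\sigma z+n/4}\frac{z^{n-i}}{(n-i)!}\leq\sigma^i(4\gamma)^ne^{2\sigma z+n/4}.
\]
Hoeffding's bound, applied given $(\theta,U_0)$, yields $Ee^{2\sigma z}\leq2e^{2B\sqrt n+n/2}$. The expectation is therefore at most $2\sigma^i(4\gamma e^{1+2B})^n=2\sigma^i(\varepsilon/2)^n\leq\varepsilon\sigma^i$.
\end{proof}

For $x\in[-1,1]$, define $F(x)=E[(1-D)L(\theta+\tau-x)]$. By Lemma \ref{lem:approx}(a),
\begin{equation}
\label{eq:growth}
F(x')\geq e^{\gamma\sigma(x'-x)/2}F(x)\qquad\text{for }x'\geq x.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Conditional independence gives $M(x)=E[(1-D)Q(\theta+\tau-x)]$. Suppose $x\in[-1,1]$ and $0\leq x-\tau_0\leq B_0/\sqrt T$. Then $|\tau-x|\leq\min\{2,B/\sqrt T\}$ by Observation \ref{obs:reduce}, so $|M(x)-F(x)|\leq\varepsilon$ by Lemma \ref{lem:approx}(b).

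By \eqref{eq:key}, $F(\tau)\in[1-p,1]$, so $\tau\in\mathcal T$. Every $x\in\mathcal T$ has $F(x)\in[(1-p)/2,2]$. It follows from \eqref{eq:growth} that
\[
|x-\tau|\leq\frac{2}{\gamma\sigma}\log\frac2{1-p}.\qedhere
\]
\end{proof}

\subsection{The Lower Bound}

\begin{lemma}
\label{lem:construct}
There is a constant $A$, depending only on $p$, with the following property. For every integer $2\leq n\leq T+1$, the conditions of Lemma \ref{lem:pair} can be met with $\Delta=1/(24A\sqrt{Tn})$ in such a way that \eqref{eq:tv} is at most $\frac14(2+T/R)^{-n/2}$, and is zero if $n>R$ or $n=T+1$.
\end{lemma}

\begin{proof}
Let $\alpha=p/3$. Choose $A\geq14/\alpha$ so large that
\begin{equation}
\label{eq:A}
6Ae^{5-A\alpha/7}\leq1.
\end{equation}
Set $\rho=\sqrt{n/T}/24$ and $\lambda=\sqrt{Tn}$. Then $A\geq42$, and
\begin{equation}
\label{eq:scales}
\rho=An\Delta\leq\tfrac1{16},\quad\Delta\leq\frac1{24A},\quad2\rho\lambda\leq n,\quad3T\rho\Delta\leq\frac1A,\quad7T\Delta\leq\frac{\sqrt{T/n}}{3A}.
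\end{equation}

\emph{Step 1: the weights.} Let $h(\mu)=\exp(-\lambda\max\{\mu-\frac12,0\})$ on $[\frac14,\frac34]$, and let $h=0$ elsewhere. Thus $Z\geq1/4$. Treat $k\in[0,T]$ as a real variable, and let $\pi_k(u)=u^k(1-u)^{T-k}$. We repeatedly use
\begin{equation}
\label{eq:score}
\log\frac{\pi_k(u_2)}{\pi_k(u_1)}=\int_{u_1}^{u_2}\frac{k-Tu}{u(1-u)}\,du,\qquad4\leq\frac1{u(1-u)}\leq7\ \text{ on }[\tfrac15,\tfrac45].
\end{equation}
For $\mu\in[\frac14,\frac34]$, let $s_k(\mu)=\log\big(\pi_k(\mu)/\pi_k(\mu-\Delta)\big)$. Then $s_k\leq7T\Delta$ and $4\Delta\leq\partial_ks_k\leq7\Delta$.

Define a capped exponential by
\[
\phi(s)=\begin{cases}e^s,&s\leq\alpha,\\ e^\alpha(1+\alpha-\alpha e^{1-s/\alpha}),&s>\alpha,\end{cases}
\]
and let $\psi(s)=e^s-\phi(s)$. Both functions are continuously differentiable. We have $\phi\leq e^{2\alpha}$ and $0<\phi'(s)\leq e^s$, and $\phi'(s)\geq e^{-s/\alpha}$ for $s\geq0$. Both $\psi(s)$ and $\psi'(s)$ lie in $[0,e^s]$ and vanish for $s\leq\alpha$.

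For $i=0,\dots,n-1$, let $d_i=\rho(1+i/n)$ and $\ell_i=\prod_{j\neq i}d_j/(d_j-d_i)$. By Lagrange interpolation, $q(\mu)=\sum_i\ell_iq(\mu+d_i)$ for every polynomial $q$ of degree below $n$. Also
\[
1\leq\sum_i|\ell_i|\leq\sum_i\frac{(2n)^{n-1}}{i!\,(n-1-i)!}=\frac{(4n)^{n-1}}{(n-1)!}\leq(4e)^n\leq e^{3n}.
\]
Define the removed mass $G_k$, its replacement $H_k$, and the weights $w_k$ by
\begin{align*}
G_k(\mu)&=h(\mu)\,\psi(s_k(\mu))\,\mathbf 1\{\tfrac14\leq\mu\leq\tfrac58\},\\
H_k(\mu)&=\sum_i\ell_i\,G_k(\mu-d_i)\,r_{ik}(\mu),\qquad r_{ik}(\mu)=\frac{\pi_k(\mu-d_i-\Delta)}{\pi_k(\mu-\Delta)},\\
w_k(\mu)&=h(\mu)e^{s_k(\mu)}-G_k(\mu)+H_k(\mu).
\end{align*}
Since $d_i\leq2\rho\leq1/8$, all three vanish outside $[\frac14,\frac34]$. For integer $k$, a change of variables gives
\begin{equation}
\label{eq:nu}
\int q\,d\nu_k=\int b_k(\mu-\Delta)G_k(\mu)\Big[\sum_i\ell_iq(\mu+d_i)-q(\mu)\Big]d\mu.
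\end{equation}
This is zero for polynomials of degree below $n$, which gives condition (ii). Since $P_\mu(\mathcal A)$ has degree at most $R$, it also shows that \eqref{eq:tv} is zero when $n>R$. If $n=T+1$, then $s_k\leq1/(3A)\leq\alpha$, so $G_k=0$ and \eqref{eq:tv} is again zero.

\emph{Step 2: monotonicity in $k$.} Fix $k\in[0,T]$ and $\mu\in[\frac14,\frac34]$. We always have
\begin{equation}
\label{eq:slope}
\partial_k\big(he^{s_k}-G_k\big)(\mu)\geq4\Delta\,h(\mu)\,\phi'(s_k(\mu))>0.
\end{equation}
Call $i$ \emph{active} if $\mu-d_i\in[\frac14,\frac58]$ and $s_k(\mu-d_i)>\alpha$. Inactive indices contribute nothing to $H_k(\mu)$ or $\partial_kH_k(\mu)$. So if no index is active, then $\partial_kw_k(\mu)>0$.

Suppose that some index is active, and let $y=\Delta(k-T\mu)$. For $u\in[\mu-3\rho,\mu]$, \eqref{eq:scales} gives $y\leq\Delta(k-Tu)\leq y+1/A$. By \eqref{eq:score}, an active index forces $\alpha<7(y+1/A)$. Hence
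\[
y\geq\alpha/14\geq1/A,\qquad\text{and so}\qquad y\leq\Delta(k-Tu)\leq2y\ \text{ on }[\mu-3\rho,\mu].
\]
For each active $i$, \eqref{eq:scales} and \eqref{eq:score} now give
\begin{gather*}
s_k(\mu),\ s_k(\mu-d_i)\in[0,14y],\qquad h(\mu-d_i)\leq e^nh(\mu),\\
r_{ik}(\mu)\leq e^{-4\rho y/\Delta}=e^{-4Any},\qquad|\partial_k\log r_{ik}(\mu)|\leq14\rho=14An\Delta.
\end{gather*}
By the product rule,
\[
|\partial_kH_k(\mu)|\leq21An\Delta\,h(\mu)\,e^{4n+14y-4Any}.
\]
The derivative in \eqref{eq:slope} is at least $4\Delta h(\mu)e^{-14y/\alpha}$. Since $14+14/\alpha\leq2An$ and $y\geq\alpha/14$, the ratio of the first bound to the second is at most
\[
6An\,e^{4n-2Any}\leq6An\,e^{4n-An\alpha/7}\leq\big(6Ae^{5-A\alpha/7}\big)^n\leq1.
\]
Thus $w_k(\mu)$ is nondecreasing in $k$. Also $s_0<0$, so $w_0=he^{s_0}\geq0$.

Let $\bar H_k$ be defined like $H_k$, with $|\ell_i|$ in place of $\ell_i$. The same estimates and \eqref{eq:A} show that, for all $k$ and $\mu$,
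\begin{equation}
\label{eq:Hbar}
\bar H_k(\mu)\leq h(\mu)e^{4n-An\alpha/7}\leq(6A)^{-n}h(\mu).
\end{equation}

\emph{Step 3: the treated share.} For $\mu\leq5/8$, we have $he^{s_k}-G_k=h\phi(s_k)\leq e^{2\alpha}h$. For $\mu>5/8$, we have $h\leq e^{-\lambda/8}$ and $s_k\leq\lambda/(3A)$, so
\[
he^{s_k}\leq h+e^{-\lambda/8}\big(e^{\lambda/(3A)}-1\big)\leq h+\frac{\lambda}{3A}e^{-\lambda/16}\leq h+\frac2A.
\]
With \eqref{eq:Hbar}, this gives $w_T\leq e^{2\alpha}h+3/A$ on $[\frac14,\frac34]$. The function $h$ is at most one and is nonincreasing on its support. The integral in condition (i) is therefore at most
\[
e^{2\alpha}(Z+\Delta)+\frac3{2A}\leq Ze^{2\alpha}\Big(1+\frac7A\Big)\leq Ze^{p}\leq\frac Z{1-p}.
\]

\emph{Step 4: the distance when $n\leq R$.} Let $\Xi=\sum_{k=0}^T\int b_k(\mu-\Delta)G_k(\mu)\,d\mu$. A change of variables and \eqref{eq:Hbar} give
\[
\Xi\sum_i|\ell_i|=\sum_{k=0}^T\int b_k(\mu-\Delta)\bar H_k(\mu)\,d\mu\leq(6A)^{-n}Z.
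\]
Take $q(\mu)=P_\mu(\mathcal A)$ in \eqref{eq:nu}. The bracket there is at most $2\sum_i|\ell_i|$ in absolute value.

For a second bound, let $V_1,\dots,V_R$ have law $P_\mu$. Then
\[
q(\mu+z)=E\bigg[\mathbf 1_{\mathcal A}\prod_{t=1}^R\Big(1+z\frac{V_t-\mu}{\mu(1-\mu)}\Big)\bigg].
\]
The coefficient of $z^n$ in the product is a sum of $\binom Rn$ orthogonal terms, each with second moment $(\mu(1-\mu))^{-n}$. By Cauchy--Schwarz, $|q^{(n)}|/n!\leq(16eR/(3n))^{n/2}$ on $[\frac14,\frac34]$. The remainder formula for Lagrange interpolation then bounds the bracket by
\[
(2\rho)^n\Big(\frac{16eR}{3n}\Big)^{n/2}\leq(R/T)^{n/2}.
\]
Combining the two bounds, \eqref{eq:tv} is at most $2(6A)^{-n}\min\{1,R/T\}^{n/2}$. This is at most $\frac14(2+T/R)^{-n/2}$, because $\min\{1,R/T\}\leq3/(2+T/R)$ and $A\geq42$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower} and Corollary \ref{cor:main}]
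Apply Lemmas \ref{lem:pair} and \ref{lem:construct} with $n=\min\{T,R\}+1$. The two economies are observationally equivalent, so they share the value of $\DID$, and it equals the ATT of the first. This proves Proposition \ref{prop:lower}. Together with Proposition \ref{prop:upper}, it gives the bounds on $W(T,R)$.

For the last claim, take $n=2$. The two economies have the same law of $(D,Y_1,\dots,Y_{T+1})$, and their ATTs differ by $1/(24Ap\sqrt{2T})$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:arbitrary}]
The proof of Observation \ref{obs:reduce} still gives $\ATT=(\Gamma-\tau)/p$ and $|\tau-\tau_0|\leq B_0/\sqrt T$. This is the upper bound.

For the lower bound, let $\theta$ be uniform on $[\frac14,\frac34]$, and let $U_0$ consist of $\theta$ and an independent uniform variable. Let treated outcomes be independent fair coin flips, and let $\delta_t=0$ for $t\leq T$. Put $\Delta=p/(4\sqrt T)$. Define $o_k(\mu)=\min\{b_k(\mu),b_k(\mu-\Delta)\}$ on $[\frac14+\Delta,\frac34]$, and $o_k=0$ elsewhere. For each $\tau\in\{0,\Delta\}$, set $\delta_t=\tau$ for $t>T$ and
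\[
P(D=0\mid\theta,Y^T)=\omega\,o_S(\theta+\tau)/b_S(\theta),
\]
where $\omega\in(0,1]$. In both cases $(S,\theta+\tau)$ has density $2\omega\,o_k(\mu)$ on $\{D=0\}$, and the law of $Y^T$ is the same. The two processes are therefore observationally equivalent.

By Pinsker's inequality, $\sum_ko_k\geq1-2\Delta\sqrt T$ on $[\frac14+\Delta,\frac34]$. Hence
\[
P(D=0)\geq\omega(1-2\Delta)(1-2\Delta\sqrt T)\geq\omega(1-p),
\]
and some $\omega\leq1$ gives treated share $p$. The ATTs differ by $\Delta/p=1/(4\sqrt T)$.
\end{proof}

\subsection{Estimation}

\begin{proof}[Proof of the lower bound in Proposition \ref{prop:minimax}]
If the samples from two economies are at total variation distance less than $1/2$, then $r(N,T,R)$ is at least half the difference between their ATTs. Apply Lemmas \ref{lem:pair} and \ref{lem:construct} with
\[
n=1+\min\Big\{T,\ R,\ \Big\lceil\frac{2\log N}{\log(2+T/R)}\Big\rceil\Big\}.
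\]
Then $2\leq n\leq2m$, and the distance for one individual is at most $1/(4N)$. Thus $r(N,T,R)\geq c/\sqrt{Tm}$.

Next take any economy whose treated outcomes are independent fair coin flips. Raise the mean of $Y_{T+1}(1)$ by $1/(4\sqrt N)$, and raise $K$ by the same amount, so that choices do not change. By Pinsker's inequality, the two samples are at distance at most $\sqrt{1/8}$. Thus $r(N,T,R)\geq1/(8\sqrt N)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Proposition \ref{prop:minimax}]
We may assume $R\leq T$, since ignoring the periods after $2T$ changes $m$ by a bounded factor.

\emph{Step 1: preliminary estimates.} Use the first $\lfloor N/2\rfloor$ individuals. Estimate $\Gamma$ and the $\delta_t$ for $t\leq T$ by sample means of $Y_{T+1}-\bar Y$ and $Y_t-\bar Y$. The $\hat\delta_t$ lie in $[-1,1]$ and sum to zero. Estimate $\tau_0$ and the $\eta_t$ by the corresponding sample means weighted by $(1-D)/(1-p)$, projected onto $[-1,1]$. Let
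\[
\xi=|\hat\Gamma-\Gamma|+|\hat\tau_0-\tau_0|+\frac1T\sum_{t\leq T}|\hat\delta_t-\delta_t|+\frac1R\sum_{t>T}|\hat\eta_t-\eta_t|.
\]
Then $E\xi\leq C/\sqrt N$, so $\xi\leq C_1/\sqrt N$ with probability at least $7/8$. Condition on a first half-sample with this property. Our estimator is $(\hat\Gamma-\hat\tau)/p$, so it suffices to construct $\hat\tau$ with the stated accuracy.

For a small constant $c_0\in(0,1)$ depending only on $p$, let
\[
n=\Big\lfloor\min\Big\{R,\ \frac{c_0N}T,\ \frac{c_0\log N}{\log(2+T/R)}\Big\}\Big\rfloor.
\]
If $n=0$, then either $T>c_0N$ or $m\leq1+1/c_0$. In both cases $\hat\tau=\hat\tau_0$ suffices, by Observation \ref{obs:reduce}.

Suppose $n\geq1$, and let $\sigma=\sqrt{Tn}$. Then $1/\sigma\leq C(N^{-1/2}+(Tm)^{-1/2})$. Also $\xi\sigma\leq C_1\sqrt{c_0}$, so for small $c_0$ we have $e^{\xi\sigma}\leq1+\varepsilon$. Define $L$, $Q$ and $F$ with $\hat\delta_t$ in place of $\delta_t$. This changes $\log L(\theta)$ by at most $2\gamma\sigma\xi\leq\log2$. By \eqref{eq:key},
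\begin{equation}
\label{eq:Ftau}
16\varepsilon\leq F(\tau)\leq2.
\end{equation}
The interval $\{x\in[-1,1]:|x-\hat\tau_0|\leq(B_0+1)/\sqrt T\}$ contains $\tau$ and has length at most $B/\sqrt T$. Cover it by a grid that includes its endpoints, has mesh at most $1/\sigma$, and has at most $B\sqrt n+2$ points.

\emph{Step 2: a statistic and its mean.} For a grid point $x$ and an individual in the second half-sample, let $X\in[-3,3]^R$ have entries $Y_t(0)-\hat\eta_t-x-\bar Y$ for $t>T$. Define the observable statistic
\[
\Psi(x)=(1-D)\sum_{j<n}\frac{L^{(j)}(\bar Y)}{j!}\,\bar e_j(X).
\]
Given $(\theta,U_0,Y^T)$, the entries of $X$ are independent with means $z+v_t$, where $z=\theta+\tau-x-\bar Y$ and $v_t=\eta_t-\hat\eta_t$. The conditional mean of $\bar e_j(X)$ is therefore $\sum_i\binom jiz^{j-i}\bar e_i(v)$. It follows that
\[
E\Psi(x)=\sum_{i<n}\frac{\bar e_i(v)}{i!}\,E\big[(1-D)Q^{(i)}(\theta+\tau-x)\big].
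\]
By Lemma \ref{lem:approx}, the term $i=0$ is within $\varepsilon$ of $F(x)$, and the $i$th expectation is at most $\sigma^i(F(x)+\varepsilon)$ in absolute value. Maclaurin's inequality gives $|\bar e_i(v)|\leq\xi^i$. Hence
\begin{equation}
\label{eq:mean}
|E\Psi(x)-F(x)|\leq\varepsilon+(e^{\xi\sigma}-1)(F(x)+\varepsilon)\leq2\varepsilon+F(x)/2.
\end{equation}

\emph{Step 3: its variance.} Let $\bar X$ be the average entry of $X$. For complex $u$ we have $|1+u|\leq\exp(\operatorname{Re}u+|u|^2/2)$. So on the circle $|\zeta|=\sqrt{n/R}$,
\[
\Big|\prod_t(1+\zeta X_t)\Big|\leq\exp\big(\sqrt{nR}\,|\bar X|+9n/2\big).
\]
The coefficient of $\zeta^j$ in this product is $\binom Rj\bar e_j(X)$. Apply Cauchy's estimate, the inequality $j!\binom Rj\geq(R/e)^j$, and the bound $|L^{(j)}(\bar Y)|\leq\sigma^je^{n/4}$ from Lemma \ref{lem:approx}(a). They give
\[
|\Psi(x)|\leq\sum_{j<n}\big(e\sqrt{T/R}\big)^j\exp\big(\sqrt{nR}\,|\bar X|+5n\big).
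\]
Now write
\[
\bar X=\frac1R\sum_{t>T}\big(Y_t(0)-\theta-\delta_t\big)+(\theta-\bar Y)+(\tau-x)+\frac1R\sum_{t>T}v_t.
\]
Given $(\theta,U_0)$, the first two terms are independent centered averages. Since $R\leq T$ and $\xi\sigma\leq1$, Hoeffding's bound yields $Ee^{2\sqrt{nR}|\bar X|}\leq2e^{n+2B\sqrt n+2}$. Thus $E\Psi(x)^2\leq(C_2T/R)^n$, where $C_2$ does not depend on $c_0$.

Let $\bar\Psi(x)$ be the average of $\Psi(x)$ over the second half-sample. By Chebyshev's inequality, the probability that $|\bar\Psi(x)-E\Psi(x)|>\varepsilon$ at some grid point is at most
\[
\frac{2(B\sqrt n+2)(C_2T/R)^n}{\varepsilon^2N}\leq\frac{(2+T/R)^{C_3n}}N\leq N^{C_3c_0-1},
\]
where $C_3$ also does not depend on $c_0$. Since $n\geq1$ implies $N\geq1/c_0$, this is at most $1/8$ when $c_0\leq\min\{1/(2C_3),1/64\}$.

\emph{Step 4: the estimator.} Let $\hat\tau$ be the smallest grid point with $\bar\Psi(x)\geq5\varepsilon$, or $\hat\tau_0$ if there is none. Outside the exceptional event of Step 3, \eqref{eq:mean} gives
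\[
F(x)/2-3\varepsilon\leq\bar\Psi(x)\leq3F(x)/2+3\varepsilon
\]
on the grid. By \eqref{eq:growth} and \eqref{eq:Ftau}, every grid point $x\geq\tau$ has $\bar\Psi(x)\geq5\varepsilon$. So $\hat\tau\leq\tau+1/\sigma$. Also $F(\hat\tau)\geq\varepsilon$, and the same two displays give $\tau-\hat\tau\leq2\log(2/\varepsilon)/(\gamma\sigma)$. Thus $|\hat\tau-\tau|\leq C/\sigma$. The two exceptional events have total probability at most $1/4$.
\end{proof}

\end{document}
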